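\documentclass[12pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Application]{application}
\declaretheorem[name=Definition, parent=section]{definition}
\declaretheorem[name=Lemma, sibling=definition]{lemma}
\declaretheorem[name=Proposition, sibling=definition]{proposition}
\declaretheorem[name=Claim, sibling=definition]{claim}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}

\title{On Truthful, Non-Bossy and Neutral Mechanisms with Money: Serial Prices and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babaioff and Manaker Morag showed that, without money and on natural classes of strict preferences, every truthful, non-bossy, and neutral mechanism for allocating indivisible goods is a serial-quota mechanism. What do the same three properties allow when agents can be charged or paid?

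We answer this for deterministic mechanisms that are individually rational and charge zero for the empty bundle, with non-bossiness covering both bundles and payments. For strict gross substitutes, submodular, subadditive, or general monotone valuations, the mechanisms with these properties are, up to tie-breaking, exactly the \emph{serial-price} mechanisms. In these, agents are approached once each and buy from the remaining goods, at a price that depends only on how many goods they take. The next agent and her prices depend only on the quantities bought so far. The result holds for any number of agents and goods, and assumes no form of efficiency. Unlike the characterization without money, it fails on the class of additive valuations. As an implication, when there are sufficiently many goods, there is a single profile on which all the characterized mechanisms obtain less than a $3/n$ fraction of the optimal welfare of $n$ agents.
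\end{abstract}

\section{Introduction}\label{sec:intro}

Payments are the main tool for making allocation algorithms truthful. Without them, truthful allocation of heterogeneous and indivisible goods is very restricted. Babaioff and Manaker Morag \cite{BM24} made this precise for mechanisms with two further properties: \emph{neutrality} (the names of the goods play no role) and \emph{non-bossiness} (a report that leaves an agent's own outcome unchanged leaves everyone's outcome unchanged). On any permutations-closed class of strict monotone preferences that contains the lexicographic ones, such a mechanism must be a \emph{serial-quota} mechanism, in which agents pick fixed numbers of goods in a fixed order.

All three properties make sense in a combinatorial auction, where the outcome of an agent consists of a bundle and a payment. Non-bossiness has a concrete meaning there. Paes Leme, Schneider and Zhang \cite{PSZ} showed that it is exactly what a truthful auction needs in order to remain truthful when bidders, as a secondary goal, wish to help or harm each other. The second-price auction is bossy, since the runner-up sets the winner's price. This leads to our question:

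\begin{center}
\emph{What does money add to truthful, non-bossy, and neutral allocation?}
\end{center}

One thing it clearly adds is that a quota can be replaced by a price list, such as ``any one good for $5$, any three goods for $9$''. The quantity an agent buys may then determine who is approached next, and at what prices. We call the resulting mechanisms \emph{serial-price} mechanisms.

There is reason to expect much more. When several \emph{identical} units are sold, truthful and non-bossy mechanisms need not be sequential at all \cite{PSZ}. A seller may offer one unit to each of two buyers, with the sale taking place only if both accept, and such joint offers can be combined into intricate decision lists. Since these mechanisms ignore the names of the units, neutrality appears to be no obstacle to them.

Yet joint offers are fragile when the goods are distinct. If one buyer picks her good first, she may prefer to leave her favorite good to the other buyer, in order to make him accept. We show that on the standard valuation classes of combinatorial auctions, this difficulty rules out everything except serial prices.

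\subsection{Our Main Result: A Characterization with Payments}

We consider $n$ agents with quasi-linear utilities and a set $\MM$ of $m$ goods. As in \cite{BM24}, valuations are monotone and \emph{strict} (different sets have different values), and goods may be left unallocated. A mechanism is \emph{voluntary} if no agent has negative utility and an agent who gets nothing pays zero. Payments for non-empty bundles may be negative.

We call a class of strict valuations \emph{rich} if it is permutations-closed and contains every strict valuation of the form $h(|S|)+u(S)$, where $h$ is concave and non-decreasing and $u$ is additive and positive. Such valuations are gross substitutes. Thus the strict members of the gross substitutes, submodular, XOS, subadditive, and general monotone classes all form rich classes.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\VV$ be a rich class of strict valuations.
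\begin{enumerate}
\item Every deterministic mechanism on $\VV$ that is truthful, non-bossy, neutral, and voluntary is a serial-price mechanism.
\item Every serial-price mechanism on $\VV$ that breaks ties in favor of the smaller quantity has these four properties.
\end{enumerate}
\end{restatable}

Ties arise only when an agent is exactly indifferent between two quantities at the posted prices, and the theorem determines the outcome whenever this does not happen. None of the four properties can be dropped (Claim~\ref{claim:tight}). Neither can richness, and here the settings with and without money differ. The characterization of \cite{BM24} already holds for additive valuations, while ours does not.

\begin{restatable}{theorem}{additivethm}\label{thm:additive}
For all $n\ge2$ and $m\ge 2$, there is a truthful, non-bossy, neutral, and voluntary mechanism on the class of strict additive valuations that is not a serial-price mechanism.
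\end{restatable}

\paragraph{Proof outline.}
We first show that the mechanism uses finitely many prices. This lets us define \emph{capped} valuations, which care first about reaching a target quantity (the cap), then about the price, and only last about which goods are received. We show that once all caps are fixed, so are all bundle sizes and payments. The theorem of \cite{BM24} then gives a serial-quota mechanism for every vector of caps.

At this point different cap vectors could have unrelated picking orders, and the main step is to connect them. The \emph{Precedence Lemma} (Lemma~\ref{lem:prec}) says that an agent who changes her cap cannot change the order, the quantities, or the payments of those who pick before her. To prove it, we make her nearly indifferent between two quantities, so that the \emph{goods} an earlier agent picks decide which \emph{quantity} she buys. The earlier agent can then switch between two serial-quota mechanisms, and truthfulness and non-bossiness force the two to treat that agent in the same way.

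The Precedence Lemma yields an agent whose price list nobody can influence, and by iteration a serial-price mechanism that is correct on all capped profiles. Finally, we extend this to arbitrary valuations, one agent at a time.

\subsection{Implications of Our Main Result}

With payments, truthfulness alone is compatible with maximizing welfare, by the VCG mechanism. If one also requires non-bossiness but not neutrality, posted item prices still obtain half of the optimal expected welfare, for XOS valuations drawn independently from known distributions \cite{FGL15}. Requiring both properties rules out any constant fraction, even for a designer who knows the valuations in advance.

\begin{restatable}{application}{welfareapp}\label{app:welfare}
Let $n\ge2$ and $m\ge 2n^{2n+1}$. There is a profile of strict additive valuations on which every truthful, non-bossy, neutral, and voluntary mechanism defined on a rich class obtains less than a $3/n$ fraction of the optimal welfare.
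\end{restatable}

The profile does not depend on the mechanism, so the bound also holds for lotteries over such mechanisms. It is tight up to the constant, as giving all goods to a random agent obtains a $1/n$ fraction. For a suitable number of agents, it gives a bound of $O(\log\log m/\log m)$.

Money is also the usual remedy for envy. For example, a second-price auction for the grand bundle allocates all goods and is envy-free. This remedy is not available here.

\begin{restatable}{application}{envyapp}\label{app:envy}
Let $n\ge2$. If a truthful, non-bossy, neutral, and voluntary mechanism on a rich class is envy-free (taking payments into account), then it never allocates any good.
\end{restatable}

\subsection{Future Work}

Theorem~\ref{thm:additive} shows that additive valuations admit other mechanisms, and we do not characterize them. In particular, we do not know whether Application~\ref{app:welfare} extends to mechanisms that are defined only on additive valuations. It would also be interesting to describe the mechanisms that arise when agents can be forced to buy.

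\subsection{Related Work}

\subsubsection{Mechanisms without Money}
Svensson \cite{Sve99} characterized serial dictatorships by truthfulness, non-bossiness, and neutrality when each agent gets one good. For multiple goods, P\'apai \cite{Pap00} and Hatfield \cite{Hat09} characterized quota mechanisms assuming also efficiency, and Babaioff and Manaker Morag \cite{BM24} removed that assumption. We use their theorem as a black box, and follow their plan of solving a small sub-class first and then extending. Chernulich and Yenmez \cite{CY26} recently gave a related characterization for non-wasteful rules that receive rankings of the goods. For unit-demand agents with outside options, Pycia and \"Unver \cite{PU22} characterized \emph{binary serial dictatorships}, in which the order depends on which earlier agents opted out. The dependence on earlier quantities in our mechanisms is of the same kind.

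\subsubsection{Non-Bossy Mechanisms with Money}
Non-bossiness is due to Satterthwaite and Sonnenschein \cite{SS81}; see \cite{Tho16} for a critical discussion. Svensson and Larsson \cite{SL02} studied the assignment of one good per agent together with a fixed amount of money. They showed that a truthful and non-bossy mechanism uses finitely many distributions of the money, and that neutrality leads to serial dictatorship. Klaus and Nichifor \cite{KN20} characterized serial dictatorships with reservation prices, again for unit demand and by different axioms.

The work closest to ours is that of Paes Leme, Schneider and Zhang \cite{PSZ}. They show that in expressive environments, the payments of a truthful and non-bossy mechanism are a function of the allocation. Assuming individual rationality, they characterize these mechanisms as sequential posted prices for one item, and as decision lists with exceptions for single-parameter agents and identical items. Up to the handling of ties and subsidies, the case $m=1$ of Theorem~\ref{thm:main} is their single-item result. We are not aware of an earlier characterization under this notion of non-bossiness for auctions of heterogeneous goods to agents who value bundles.

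A different notion of non-bossiness constrains only the allocation. It admits VCG, and under richness assumptions leads to affine maximizers \cite{NS15}, in the tradition of Roberts \cite{Rob79} and of Lavi, Mu'alem and Nisan \cite{LMN03}.

\section{The Model}\label{sec:model}

There is a set $\MM$ of $m\ge1$ goods and a set $\NN$ of $n\ge1$ agents. An \emph{allocation} is a tuple $(A_1,\ldots,A_n)$ of disjoint subsets of $\MM$, which need not cover $\MM$.

\subsection{Valuations}

A \emph{valuation} is a monotone function $v:2^\MM\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. It is \emph{strict} if $v(S)\ne v(T)$ whenever $S\neq T$. For a permutation $\pi$ of $\MM$, let $v^\pi(S)=v(\pi^{-1}(S))$. A class $\VV$ is \emph{permutations-closed} if $v\in\VV$ implies $v^\pi\in\VV$ for all $\pi$. An additive valuation \emph{ranks $S$ first} (respectively, \emph{last}) if every good in $S$ is worth more (respectively, less) than every good outside $S$.

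\begin{definition}[Rich class]
A class $\VV$ of strict valuations is \emph{rich} if it is permutations-closed and contains every strict valuation of the form
\[v(S)=h(|S|)+\sum_{x\in S}u(x),\]
where $h:\{0,\ldots,m\}\to\mathbb{R}$ is concave and non-decreasing, $h(0)=0$, and $u(x)>0$ for all $x\in\MM$.
\end{definition}

A concave function of $|S|$ is gross substitutes, and adding an additive function preserves this property (see \cite{PL17}). Taking $h=0$ shows that a rich class contains all strict additive valuations.

\subsection{Mechanisms}

A (deterministic) \emph{mechanism} $F=(f,p)$ on $\VV$ maps each profile $v\in\VV^n$ to an \emph{outcome} $F(v)$, consisting of an allocation $f(v)$ and payments $p(v)\in\mathbb{R}^n$. We write $F_i(v)=(f_i(v),p_i(v))$. The utility of agent $i$ from bundle $S$ at price $a$ is $v_i(S)-a$.

\begin{definition}
The following conditions range over all profiles $v\in\VV^n$, agents $i$, reports $v_i'\in\VV$, and permutations $\pi$ of $\MM$. Mechanism $F$ is
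\begin{itemize}
\item \emph{truthful} if $v_i(f_i(v))-p_i(v)\ge v_i(f_i(v_i',v_{-i}))-p_i(v_i',v_{-i})$;
\item \emph{non-bossy} if $F_i(v_i',v_{-i})=F_i(v)$ implies $F(v_i',v_{-i})=F(v)$;
\item \emph{neutral} if $F_i(v_1^\pi,\ldots,v_n^\pi)=(\pi(f_i(v)),p_i(v))$;
\item \emph{voluntary} if $p_i(v)\le v_i(f_i(v))$, and $p_i(v)=0$ whenever $f_i(v)=\emptyset$.
\end{itemize}
\end{definition}

A \emph{serial-quota mechanism} has no payments. It is given by quotas $q_i\geq 0$ with $\sum_i q_i\le m$ and an order of the agents whose quotas are positive. In that order, each agent $i$ takes her best set of $q_i$ remaining goods. The following is the only external result that our proofs use. A preference is \emph{lexicographic} if, for some order of the goods, the better of any two sets is the one containing the first good on which they differ.

\begin{theorem}[Babaioff and Manaker Morag \cite{BM24}]\label{thm:BM}
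Let $\UU$ be a permutations-closed class of strict valuations that induces every lexicographic preference. A mechanism on $\UU$ with no payments is truthful, non-bossy, and neutral if and only if it is a serial-quota mechanism.
\end{theorem}

\subsection{Serial-Price Mechanisms}

\begin{definition}[Price tree]
A \emph{price list} $(K,P)$ consists of a non-empty set $K\subseteq\{0,\ldots,m\}$ of quantities and a strictly increasing function $P:K\to\mathbb{R}$, such that $P(\min K)\le0$, and $P(0)=0$ if $0\in K$.

A \emph{price tree} is a rooted tree in which every internal node is labeled by an agent and a price list $(K,P)$, and has one child for each quantity in $K$. On every path from the root to a leaf, each agent appears exactly once and the quantities sum to at most $m$.
\end{definition}

\begin{definition}[Serial-price mechanism]
An \emph{execution} of a price tree on a profile $v$ starts at the root, with all goods remaining. At a node labeled by $i$ and $(K,P)$, agent $i$ takes a set $S$ that maximizes $v_i(S)-P(|S|)$ among the sets of remaining goods whose size is in $K$. She pays $P(|S|)$, and the execution moves to the child for $|S|$.

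A mechanism $F$ is a \emph{serial-price mechanism} if there is a price tree such that, for every profile $v$, the outcome $F(v)$ results from an execution of that tree on $v$.
\end{definition}

As valuations are strict, an agent has a unique best set of each size, so ties can occur only between different quantities. If all prices are zero then every $K$ is a singleton, the tree is a path, and we get a serial-quota mechanism.

\section{A Characterization for Rich Classes}\label{sec:char}

In this section we prove our main result.

\mainthm*

The second part is immediate. The node at which an agent is approached, and the goods that remain there, do not depend on her report, so the mechanism is truthful. The rest of the execution depends on her report only through the set she takes, so it is non-bossy. Neither prices nor tie-breaking refer to names of goods, so it is neutral. The conditions on price lists make it voluntary.

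For the rest of the section, fix a rich class $\VV$ and a truthful, non-bossy, neutral, and voluntary mechanism $F=(f,p)$ on $\VV$.

\subsection{Menus and Prices}

The \emph{menu} of agent $i$ at $v_{-i}$ is the set $\{F_i(v_i,v_{-i}):v_i\in\VV\}$. Its elements are called \emph{options}. We start with standard facts.

\begin{lemma}\label{lem:menu}
Fix $i$ and $v_{-i}$.
\begin{enumerate}
\item[(a)] Agent $i$ gets an option that maximizes her reported utility, and each bundle appears in the menu with at most one price.
\item[(b)] Two reports of $i$ that give her the same bundle lead to the same outcome.
\item[(c)] If $(S,a)$ and $(T,b)$ are options and $S\subsetneq T$, then $a<b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from truthfulness, and (b) from (a) and non-bossiness. For (c), a valuation $v_i$ that gets $(S,a)$ satisfies $b-a\ge v_i(T)-v_i(S)>0$.
\end{proof}

That payments are determined by the allocation is known in related models \cite{SL02,PSZ}. We include the short argument for ours.

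\begin{lemma}\label{lem:finite}
The payment vector $p(v)$ depends only on the sizes $|f_1(v)|,\ldots,|f_n(v)|$.
\end{lemma}
\begin{proof}
Let $v,v'$ lead to the same sizes. By neutrality we may rename the goods in $v'$ and assume $f(v)=f(v')=A$. For $i=1,\ldots,n$ in turn, we replace the report of $i$ in both profiles by a common valuation $w_i$, without changing either outcome. At the end the profiles coincide, so $p(v)=p(v')$.

At step $i$, agent $i$ has two finite menus, one in each current profile, and both contain $A_i$. Let $w_i$ be strict and additive, with sufficiently large values on $A_i$ and sufficiently small values elsewhere. An option that misses a good of $A_i$ is then worse than $A_i$. So is an option that strictly contains $A_i$, since it costs strictly more by Lemma~\ref{lem:menu}(c). Hence $w_i$ gets $A_i$ from both menus, and Lemma~\ref{lem:menu}(b) applies.
\end{proof}

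Let $\Pi$ consist of $0$ and all payments that $F$ ever charges. By Lemma~\ref{lem:finite} it is finite. Fix $\delta>0$ such that distinct elements of $\Pi$ differ by at least $\delta$, and set
\[\Delta=\max\Pi-\min\Pi,\qquad H=\Delta+\delta,\qquad \varepsilon=\frac{\delta}{m+2}.\]

\subsection{Capped Valuations}

Let $\UU$ be the class of strict additive valuations $u$ with $u(\MM)<\varepsilon$. It is permutations-closed and induces every lexicographic preference.

\begin{definition}[Capped valuation]
The \emph{capped valuation} with \emph{cap} $k\in\{0,\ldots,m\}$ and \emph{perturbation} $u\in\UU$ is
\[S\mapsto H\cdot\min\{|S|,k\}+\varepsilon|S|+u(S).\]
\end{definition}

Capped valuations are strict, and so belong to $\VV$. The last two terms sum to less than $(m+1)\varepsilon<\delta$. Hence, when all prices are in $\Pi$, a capped agent compares options by the following criteria, in decreasing order of importance:
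\begin{equation}\label{eq:criteria}
\text{larger }\min\{|S|,k\},\qquad\text{lower price},\qquad\text{larger }|S|,\qquad\text{larger }u(S).
\end{equation}

The \emph{contract} of an option $(S,a)$ is the pair $(|S|,a)$. A contract in a menu is \emph{undominated} if no other contract in that menu has both a weakly larger size and a weakly lower price. The undominated contracts can be listed as $(s_1,a_1),\ldots,(s_r,a_r)$, with sizes and prices both strictly increasing.

\begin{lemma}\label{lem:choice}
Fix any $v_{-i}\in\VV^{n-1}$, and let agent $i$ report cap $k$ and perturbation $u$.
\begin{enumerate}
\item[(a)] She gets the first undominated contract of size at least $k$, or the last undominated contract if there is none. Among the options with this contract, she gets the best one according to $u$.
\item[(b)] The outcome does not change if she replaces $u$ by a perturbation that ranks her bundle first.
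\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:criteria} she never chooses a dominated contract, and she chooses among the undominated ones as stated in (a). In (b) her contract stays the same, and her old bundle is now the best of all sets of its size. So she gets it again, and Lemma~\ref{lem:menu}(b) applies.
\end{proof}

For a vector $c$ of caps and a vector $u\in\UU^n$ of perturbations, we write $F(c,u)$ and $f(c,u)$ for the outcome and the allocation on the corresponding \emph{capped profile}.

\begin{proposition}\label{prop:capped}
For every cap vector $c$, the payments in $F(c,u)$ do not depend on $u$, and $u\mapsto f(c,u)$ is a serial-quota mechanism on $\UU$.
\end{proposition}
\begin{proof}
We first show that $A=f(c,u)$ and $A'=f(c,u')$ have the same sizes. There is an allocation $B$ with $|B_i|=|A'_i|$ such that, for every $i$, one of $A_i,B_i$ contains the other. Indeed, first put $\min\{|A_i|,|A_i'|\}$ goods of $A_i$ in each $B_i$, and then complete the sets with unused goods. By neutrality we may rename the goods in $u'$ and assume $A'=B$.

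For each $i$ choose $w_i\in\UU$ that ranks both $A_i$ and $A_i'$ first, which is possible as the two sets are nested. Applying Lemma~\ref{lem:choice}(b) to the agents one by one gives $f(c,w)=A$, and in the same way $f(c,w)=A'$. So the sizes do not depend on $u$, and by Lemma~\ref{lem:finite} neither do the payments.

The utility of agent $i$ from the outcomes $F(c,\cdot)$ therefore equals her perturbation's value for her bundle, plus a constant. Thus $u\mapsto f(c,u)$ is a truthful, non-bossy, and neutral mechanism on $\UU$ with no payments, and Theorem~\ref{thm:BM} applies.
\end{proof}

We denote the quotas of this mechanism by $q_i(c)$, and its order by $O(c)$. The order lists only the agents with positive quotas. It is unique, as it can be read from a profile in which all perturbations are equal. Every agent now has a well-defined \emph{contract under $c$}.

By Lemma~\ref{lem:choice}(a), the undominated contracts of agent $j$ against capped agents are exactly the contracts she gets under $(c_j,c_{-j})$, for $c_j=0,\ldots,m$. So their list depends only on $c_{-j}$, and we denote it by $C_j(c_{-j})$. We record two consequences of Lemmas~\ref{lem:menu}(b) and~\ref{lem:choice}(a).
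\begin{itemize}
\item[(C1)] If a change in the cap of $j$ does not change her contract, then it changes neither the outcome (for any $u$) nor the order.
\item[(C2)] If $c_j=m$ and $q_j(c)=0$, then $C_j(c_{-j})$ has a single contract, so changing the cap of $j$ changes nothing.
\end{itemize}

\subsection{The Precedence Lemma}

To compare two cap vectors, we use a valuation that is nearly indifferent between two contracts.

\begin{lemma}\label{lem:threshold}
Let $c,c'$ differ only in the cap of $j$, and suppose that her contracts under $c$ and $c'$ are distinct and adjacent in the list $C_j(c_{-j})$. Define
\[D(u)=u_j(f_j(c,u))-u_j(f_j(c',u)).\]
For every $u_j\in\UU$ and $\theta\in(-\varepsilon,\varepsilon)$ there is $\tilde v_j\in\VV$ with the following property. For every $u_{-j}\in\UU^{n-1}$, if $j$ reports $\tilde v_j$ and the others report caps $c_{-j}$ and perturbations $u_{-j}$, then the outcome is $F(c,u)$ when $D(u)>\theta$, and $F(c',u)$ when $D(u)<\theta$.
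\end{lemma}
\begin{proof}
Let the contracts be $(s,a)$ under $c$ and $(s',a')$ under $c'$. By exchanging $c$ with $c'$ and $\theta$ with $-\theta$, we may assume $s>s'$, and hence $a\ge a'+\delta$. Let
\[\lambda=\frac{a-a'-\theta}{s-s'},\qquad\text{so that}\qquad \varepsilon<\frac{\delta-\varepsilon}{m}<\lambda<\Delta+\varepsilon<H.\]
Let $h$ satisfy $h(0)=0$ and have slope $H$ on $[0,s']$, slope $\lambda$ on $[s',s]$, and slope $0$ on $[s,m]$. Set $\tilde v_j(S)=h(|S|)+u_j(S)$. The function $h$ is concave, and any two of its values at integers are equal or differ by more than $\varepsilon$. So $\tilde v_j$ is strict and belongs to $\VV$.

Let $(t,b)$ be any other contract in the menu of $j$. We claim that $h(t)-b$ is smaller than $h(s)-a$ or than $h(s')-a'$, by more than $\varepsilon$.
\begin{itemize}
\item If $t<s'$, it loses at least $H-\Delta=\delta$ against $(s',a')$.
\item If $t=s'$, then $b>a'$ as $(s',a')$ is undominated, and it loses at least $\delta$.
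\item If $s'<t<s$, then $(t,b)$ is dominated by an undominated contract, whose size is at least $s$ by adjacency. So $b\ge a$, and it loses at least $\lambda$ against $(s,a)$.
\item If $t\ge s$, then $b>a$ as $(s,a)$ is undominated, and it loses at least $\delta$.
\end{itemize}
Since $u_j(\MM)<\varepsilon$, agent $j$ gets one of the two given contracts. By Lemma~\ref{lem:choice}(a), her best options with these contracts are $F_j(c,u)$ and $F_j(c',u)$. The difference between their utilities is $\lambda(s-s')-(a-a')+D(u)=D(u)-\theta$. Lemma~\ref{lem:menu}(b) completes the proof.
\end{proof}

\begin{lemma}[Precedence Lemma]\label{lem:prec}
Let $c,c'$ differ only in the cap of $j$, and suppose $q_j(c)>0$. Let $L$ be the sequence of agents that precede $j$ in $O(c)$. Then $L$ is an initial segment of $O(c')$, and every agent in $L$ has the same contract under $c$ and $c'$.
\end{lemma}
\begin{proof}
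If $j$ has the same contract under $c$ and $c'$, use (C1). Otherwise it suffices to treat adjacent contracts. Indeed, we can walk from one contract to the other along $C_j(c_{-j})$, and only the last contract on this walk can have size zero. As $j\notin L$, at each earlier step the agents of $L$ still precede $j$.

Assume then that the contracts are adjacent and that the claim fails. Let $i$ be the first agent of $L$ at which it fails, and let $L_0$ be the part of $L$ before $i$. Thus $L_0$ is an initial segment of both orders, with the same contracts, and one of the following holds.
\begin{itemize}
\item \emph{Case 1:} $i$ immediately follows $L_0$ in $O(c')$, but her contract is different.
\item \emph{Case 2:} $i$ does not immediately follow $L_0$ in $O(c')$. (She may be absent from $O(c')$.)
\end{itemize}

Name the goods $1,\ldots,m$, and give every agent other than $i$ the perturbation $w(x)=\varepsilon2^{-x}$. Under both $c$ and $c'$, the agents of $L_0$ take the goods $1,\ldots,t$, where $t<m$ is the sum of their quotas. We consider two perturbations for $i$. The first, $u_i$, ranks the goods in the reverse order $m,m-1,\ldots,1$. The second, $\hat u_i$, ranks $t+1$ first and the other goods in reverse order. Let $u,\hat u$ be the resulting vectors, and let $D$ be as in Lemma~\ref{lem:threshold}.

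Consider any serial-quota mechanism that starts with $L_0$ (with the above quotas), followed by $i$ with some quota $k\geq1$. On $u$, agent $i$ takes the last $k$ goods, and the later agents take consecutive intervals starting at $t+1$. On $\hat u$, she takes $t+1$ and the last $k-1$ goods, and each of these intervals moves one step to the right. So passing from $u$ to $\hat u$ halves the $w$-value of every later agent's bundle. In particular,
\[w(f_j(c,\hat u))=\tfrac12\, w(f_j(c,u))>0.\]

In Case 1, the value of $j$ is halved under $c'$ as well (trivially so if $q_j(c')=0$). Hence $D(\hat u)=D(u)/2$. Moreover $D(u)\neq0$, because $w$ is strict and $q_j(c)\ne q_j(c')$.

In Case 2, either $q_i(c')=0$, or another agent takes good $t+1$ before the turn of $i$ under $c'$. Either way $f(c',\hat u)=f(c',u)$, and hence $D(\hat u)<D(u)$.

In both cases $D(u)$ and $D(\hat u)$ are distinct numbers in $(-\varepsilon,\varepsilon)$. Choose $\theta$ strictly between them, and let $j$ report the valuation $\tilde v_j$ that Lemma~\ref{lem:threshold} gives for $w$ and $\theta$. With cap $c_i$, one of the perturbations $u_i,\hat u_i$ now gives $i$ her contract under $c$, and the other gives her contract under $c'$. By Lemma~\ref{lem:choice}(a), her contract depends only on her menu and her cap. So the two contracts are equal, which rules out Case 1.

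In Case 2 we conclude that $q_i(c')=q_i(c)>0$. Call this quota $k$. As $D(\hat u)<\theta<D(u)$, perturbation $u_i$ leads to the outcome $F(c,u)$ and perturbation $\hat u_i$ leads to $F(c',\hat u)$. In the first, $i$ gets the last $k$ goods. In the second, her predecessors take an initial interval that contains $t+1$ and has at most $m-k$ goods, so she again gets the last $k$ goods. But $j$ gets bundles of different sizes in these two outcomes, contradicting Lemma~\ref{lem:menu}(b).
\end{proof}

\subsection{Constructing the Price Tree}

A \emph{history} is a sequence of distinct agents, each with a cap. The other agents are \emph{free}, and a \emph{completion} of the history is a cap vector that agrees with it. A history is \emph{settled} if
\begin{itemize}
\item each of its agents has the same contract under all completions, and
\item for every completion $c$, those of its agents who have positive quotas form an initial segment of $O(c)$, in the order of the history.
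\end{itemize}
The empty history is settled.

\begin{lemma}\label{lem:next}
For every settled history with at least one free agent, there are a free agent $i$ and a price list $(K,P)$ such that $C_i(c_{-i})=\{(s,P(s)):s\in K\}$ for every completion $c$. Moreover, appending $i$ with any cap gives a settled history.
\end{lemma}
\begin{proof}
Let $c^*$ be the completion in which all free agents have cap $m$.

Suppose first that all free agents have quota zero under $c^*$. We can reach any completion from $c^*$ by changing the caps one at a time, and by (C2) nothing changes on the way. So the free agents always get nothing and pay zero. Any of them can serve as $i$, with $K=\{0\}$.

Otherwise, say that an agent \emph{leads} at a completion $c$ if she is the first free agent in $O(c)$. Let $i$ be the agent who leads at $c^*$.

\emph{Step 1: $i$ leads at every completion with $c_i=m$.} Starting from $c^*$, change the caps of the other free agents one at a time, each from $m$ to its target value. If the agent $j$ whose cap is changed currently has quota zero, nothing changes by (C2). Otherwise $i$ precedes $j$, and she still leads after the change by Lemma~\ref{lem:prec}.

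\emph{Step 2: $i$ leads at every completion $c$ with $q_i(c)>0$.} Let $c'$ be obtained by raising $c_i$ to $m$. By Lemma~\ref{lem:prec}, applied with $j=i$, the predecessors of $i$ in $O(c)$ form an initial segment of $O(c')$. This segment does not contain $i$, who leads at $c'$. So it contains no free agent.

\emph{Step 3: for a fixed cap $c_i\ge1$, the contract of $i$ is the same under all completions.} By Step 1 her menu always contains a non-empty bundle. So her quota is positive, and she leads by Step 2. Now change the cap of another free agent $j$. If $j$ has quota zero both before and after the change, nothing changes by (C1). Otherwise apply Lemma~\ref{lem:prec}, starting from a cap vector at which the quota of $j$ is positive. There $i$ precedes $j$, so her contract is preserved.

\emph{Step 4: the price list.} The contracts of positive size in $C_i(c_{-i})$ are those selected by the caps $1,\ldots,m$. By Step 3 they are the same for all completions. As $F$ is voluntary, the only possible contract of size zero is $(0,0)$. If one of the contracts of positive size has price at most $0$, then $(0,0)\notin C_i(c_{-i})$, as it would be dominated. Otherwise they all cost at least $\delta$. With cap $0$, agent $i$ values every bundle at less than $\delta$, so she cannot get any of them, and $(0,0)\in C_i(c_{-i})$. In both cases $C_i(c_{-i})$ is a price list that does not depend on the completion.

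The contract of $i$ thus depends only on her own cap, and she leads whenever her quota is positive. So the extended history is settled.
\end{proof}

We now define a price tree $\mathcal{T}$ whose nodes are settled histories. The root is the empty history. A node with a free agent is labeled by $i$ and $(K,P)$ from Lemma~\ref{lem:next}, and its child for $s\in K$ is obtained by appending $i$ with cap $s$. This cap selects the contract $(s,P(s))$. Hence the quantities on a path to a leaf are the sizes in an actual allocation, and sum to at most $m$.

\begin{proposition}\label{prop:tree}
On every capped profile, the outcome of $F$ results from an execution of $\mathcal{T}$.
\end{proposition}
\begin{proof}
Given $(c,u)$, we walk down $\mathcal{T}$, modifying $c$ so that it remains a completion of the current node. At a node labeled by $i$ and $(K,P)$, cap $c_i$ selects some contract $(s,P(s))$. By \eqref{eq:criteria}, $s$ is also the quantity that $i$ buys at this node in an execution. Replace $c_i$ by $s$, which does not change the outcome by (C1), and move to the child for $s$.

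The leaf we reach is settled, so its picking order is the order along the path. By Proposition~\ref{prop:capped}, every agent gets her best set of the selected size among the goods left by her predecessors. This is an execution on $(c,u)$.
\end{proof}

\subsection{From Capped to Arbitrary Valuations}

Capped agents never choose dominated contracts, so Proposition~\ref{prop:tree} says nothing about them. A menu might, for instance, offer a small and expensive bundle containing a good that the tree gives to an earlier agent. The remaining step excludes such options.

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
We show that $F(v)$ results from an execution of $\mathcal{T}$ on $v$, by induction on the number of agents whose valuations are not capped. The base case is Proposition~\ref{prop:tree}.

Run $\mathcal{T}$ on $v$ until it reaches the first agent $i$ who is not capped. Let $E$ be the set of earlier agents, let $(K,P)$ be the price list at this node, and let $R$ be the set of remaining goods. By \eqref{eq:criteria} the agents of $E$ have unique choices, and the node and the size $|R|$ depend only on their caps.

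The induction hypothesis applies whenever $i$ makes a capped report. Every undominated contract is selected by some cap. Also, in an execution, cap $|S|\in K$ with a perturbation that ranks $S\subseteq R$ first takes $S$. Therefore:
\begin{quote}
$(*)$ The menu of $i$ contains $(S,P(|S|))$ for every $S\subseteq R$ with $|S|\in K$, and its undominated contracts are exactly $(s,P(s))$ for $s\in K$.
\end{quote}
The same holds after changing the perturbations of the agents in $E$, with $R$ replaced by the new set of remaining goods.

Let $B=f(v)$. The contract of $i$ is undominated, or dominated by an undominated contract. So by $(*)$ there is $s\in K$ with
\[|B_i|\le s\le|R|\qquad\text{and}\qquad P(s)\le p_i(v).\]
One at a time, give each agent $\ell\in E$ a perturbation that ranks $B_\ell$ first and $B_i$ last. By Lemma~\ref{lem:choice}(b) the outcome of $F$ does not change, so $(B_i,p_i(v))$ is still in the menu of $i$. When $\mathcal{T}$ is run on the new profile, the agents of $E$ take $m-|R|\le m-|B_i|$ goods in total. As they all rank $B_i$ last, the set $R'$ that they leave contains $B_i$.

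Choose $S$ with $B_i\subseteq S\subseteq R'$ and $|S|=s$. By $(*)$, the new menu contains $(S,P(s))$. Since $P(s)\le p_i(v)$, parts (c) and (a) of Lemma~\ref{lem:menu} give $S=B_i$ and $P(s)=p_i(v)$.

We return to the original profile. We have shown that the contract of $i$ at $v$ is $(s,P(s))$, which is undominated by $(*)$. Let $v_i^*$ be a capped valuation with cap $s$ and a perturbation that ranks $B_i$ first. By Lemma~\ref{lem:choice}(a) it gets $B_i$, so $F(v)=F(v_i^*,v_{-i})$. By induction, this outcome results from an execution on $(v_i^*,v_{-i})$. The choice of $i$ in this execution is optimal for $v_i$ as well, since it is optimal in her menu, and by $(*)$ the menu contains all her alternatives at the node. So this is also an execution on $v$.
\end{proof}

\section{Necessity of the Assumptions}\label{sec:tight}

Consider a serial-price mechanism that allocates a good on some profile. Its tree has a unique first node with $K\ne\{0\}$, and we call the agent at that node the \emph{first buyer}. Her utility depends only on her own report, and she gets a non-empty bundle when her values are large enough.

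\subsection{Additive Valuations}

An additive agent who prefers a single good both to the empty set and to the grand bundle, at the prices below, has no such second choice. This allows a joint offer to be truthful.

\additivethm*

\begin{proof}
Call a good $x$ \emph{special} if $v_1(\{x\})>1$ and $v_1(\MM\setminus\{x\})<1$. At most one good is special. The mechanism is as follows.
\begin{itemize}
\item If $x$ is special and $v_2(\MM\setminus\{x\})>1$, then agent $1$ gets $\{x\}$, agent $2$ gets $\MM\setminus\{x\}$, and each pays $1$.
\item Otherwise, agent $1$ gets $\MM$ and pays $2$ if $v_1(\MM)>2$, and nothing is allocated if $v_1(\MM)\le2$.
\end{itemize}
Agents who get nothing pay zero. The mechanism is neutral and voluntary, and it ignores the reports of agents $3,\ldots,n$.

Given $v_1$, agent $2$ faces at most one take-it-or-leave-it offer, so she cannot gain by misreporting. Given $v_2$, agent $1$ can obtain $\emptyset$ for $0$, or $\MM$ for $2$, or $\{x\}$ for $1$ provided that $v_2(\MM\setminus\{x\})>1$. By additivity, $x$ is special if and only if
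\[v_1(\{x\})-1>\max\{0,\,v_1(\MM)-2\}.\]
So she gets a best available option, and the mechanism is truthful.

The bundle of agent $1$ determines the outcome, as $m\geq 2$. So does a non-empty bundle of agent $2$. When agent $2$ gets nothing, the outcome is determined by $v_1$. Hence the mechanism is non-bossy.

If it were a serial-price mechanism, the first buyer would be agent $1$ or agent $2$. Take a profile on which the joint sale occurs. Each of the two agents can cancel the sale by changing her report, and this strictly lowers the utility of the other. So neither is the first buyer.
\end{proof}

\subsection{The Four Properties}

\begin{claim}\label{claim:tight}
Let $n,m\ge2$ and let $\VV$ be rich. For each of the four properties in Theorem~\ref{thm:main}, there is a mechanism on $\VV$ that has the other three and is not a serial-price mechanism.
\end{claim}
\begin{proof}
\emph{Without truthfulness:} sell $\MM$ as one bundle in a first-price auction, breaking ties by index. \emph{Without non-bossiness:} do the same in a second-price auction. Both use infinitely many prices.

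\emph{Without neutrality:} give one fixed good to agent $1$ for free, and allocate nothing else. In an execution she would have taken her favorite good.

\emph{Without being voluntary:} agent $2$ gets $\MM$ and pays $1$ if $v_1(\MM)<1<v_2(\MM)$, and otherwise agent $1$ gets $\MM$ and pays $1$. The utility of each of the two agents depends on the other's report. So there is no first buyer, even if the sign conditions on price lists are dropped.
\end{proof}

\section{Implications for Welfare and Fairness}\label{sec:imp}

\subsection{Welfare}

The \emph{welfare} of an allocation $A$ is $\sum_i v_i(A_i)$. Under serial prices an additive agent always takes her most valuable remaining goods, even if others value them far more.

\welfareapp*

\begin{proof}
For every \emph{level} $\ell\in\{1,\ldots,n\}$ and agent $i$, form a group of $n^{2\ell}$ goods \emph{intended} for $i$. This uses at most $2n^{2n+1}$ goods. Each good in the group is worth $n^{-2\ell}$ to $i$ and $n^{-2\ell-1}$ to every other agent. Any further goods are worth $0$. Giving every group to its intended agent has welfare $n^2$. Note that every agent prefers each good of level $\ell$ to each good of level $\ell+1$. We add tiny positive amounts to the values so that the valuations become strict, preserving all strict comparisons between goods. The estimates below use the original values.

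By Theorem~\ref{thm:main}, the outcome results from an execution of a price tree. List the allocated goods of the groups in the order in which they are taken, ordering the goods of each turn by decreasing value. Along this list, neither the level nor the index of the turn ever decreases. So there are at most $2n-1$ pairs $(i,\ell)$ such that agent $i$ gets a good of level $\ell$. For each such pair, the goods of level $\ell$ intended for $i$ contribute at most $1$. Goods that go to other agents contribute at most $1/n$ per group, and so at most $n$ in total.

The welfare is thus at most $3n-1$. If the added amounts are small enough, its ratio to the optimum is less than $3/n$.
\end{proof}

For large $m$ we may take $n=\lfloor\log m/(3\log\log m)\rfloor$, which gives the bound $O(\log\log m/\log m)$ mentioned in the introduction.

\subsection{Envy}

A mechanism is \emph{envy-free} if $v_i(f_i(v))-p_i(v)\ge v_i(f_j(v))-p_j(v)$ for all profiles $v$ and agents $i,j$.

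\envyapp*

\begin{proof}
Suppose that the mechanism allocates a good on some profile. By Theorem~\ref{thm:main} it has a price tree with a first buyer. Let $Q$ bound the absolute values of all prices in the tree. Let all agents have the same strict additive valuation $w$, with $w(\{x\})>w(\MM\setminus\{x\})+2Q$ for some good $x$. The first buyer takes a set containing $x$, and her bundle and payment give utility at least $w(\{x\})-Q$. Every other agent has utility at most $w(\MM\setminus\{x\})+Q$, and so envies her.
\end{proof}

\end{document}
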